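\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\crit}{crit}
\DeclareMathOperator{\reg}{reg}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\TV}{TV}
\newcommand{\KL}{\mathcal K}
\newcommand{\cF}{\mathcal F}
\newcommand{\cM}{\mathcal M_n}
\newcommand{\cW}{\mathcal W}
\newcommand{\cC}{\mathcal C}
\newcommand{\cS}{\mathcal S}
\newcommand{\cE}{\mathcal E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\EE}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
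\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{\textbf{Second-order limits of Akaike's criterion and of over-penalization for regular histograms}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Saumard and Navarro asked which deterministic penalty gives the smallest constant in a high-probability Kullback-Leibler oracle inequality, and proposed to over-penalize AIC. We answer this question asymptotically, to second order, for regular histograms on $[0,1]$ and failure probability $n^{-\alpha}$, $\alpha\ge2$. The inequality is required to hold on a small H\"older neighborhood, of order $s\in[9/8,2]$, of a smooth, positive, non-constant density. The best constant is $1+(c+o(1))n^{-1/6}\sqrt{\ln n}$ with an explicit $c>0$, and AIC and over-penalization both attain it. We also compute the minimax constant over all selection rules. For $9/8\le s<5/4$, no rule improves on AIC. For $5/4\le s<3/2$, the rate is unchanged, but the optimal $c$ is smaller and a simple random penalty attains it. For $s\ge3/2$, the rate itself can be improved.

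\medskip
\noindent\textbf{MSC subject classifications:} 62G07, 62C20, 62G20.

\noindent\textbf{Key words and phrases:} AIC, over-penalization, bin size, oracle inequality, minimax lower bound, second-order optimality.
\end{abstract}

\section{Introduction}

Akaike's Information Criterion (AIC, \cite{Ak}) is a standard way of choosing the number of bins of a histogram, and its first-order behavior is well understood. Under suitable assumptions, the ratio between the loss of the selected histogram and the smallest loss in the collection tends to one. See Hall \cite{Ha}, Castellan \cite{Ca} for nonasymptotic bounds, and Stone \cite{St} for cross-validation. Many corrections of AIC, such as AICc \cite{Su} or that of Birg\'e and Rozenholc \cite{BR}, agree with it at first order. To rank them, one must know how fast the ratio tends to one.

Saumard and Navarro \cite{SN} gave this question a precise form. Their Problem~1 asks for the deterministic penalty that minimizes $C$ in
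\begin{equation}\label{eq:P1}
\PP\Big(\KL(f,\hat f_{\widehat D})\le C\min_{D}\KL(f,\hat f_D)\Big)\ge1-\beta ,
\end{equation}
where $\KL$ is the Kullback-Leibler (KL) divergence and $\widehat D$ is the selected model. Their candidate is an over-penalization, which adds to AIC a term of the size of the deviations of the excess risks. They prove \eqref{eq:P1} for it with $\beta=(n+1)^{-2}$ and $C=1+O((\ln n)^{-1/2})$, and give no lower bound. They focus on deterministic penalties because a penalty that fluctuates in the same direction as the ideal one may be out of reach. We determine how small $C$ can be for regular histograms, with and without this restriction.

Second-order lower bounds are classical for kernel estimators (Hall and Marron \cite{HM}, Hall and Johnstone \cite{HJ}). They rely on the loss being a smooth function of the bandwidth, which fails for histograms. Wand \cite{Wa} gives rates for estimating the bin width that minimizes the mean integrated squared error, a deterministic target. Arlot and Lerasle \cite{AL} compute variances of increments of cross-validation criteria and relate them to second-order performance by a heuristic argument. Maillard \cite{Ma} obtains a local Brownian approximation of such criteria for trigonometric series. Lower bounds for arbitrary selection rules, as in \cite{JRT,AB}, use collections of candidates built for the purpose. To our knowledge, neither the optimal rate of $C-1$ in \eqref{eq:P1} nor its constant was known for regular histograms.

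Our contributions are the following. They are asymptotic, they concern $\beta=n^{-\alpha}$ with $\alpha\ge2$, and minimaxity refers to small $C^s$ neighborhoods of a smooth, positive, non-constant density.
\begin{itemize}
\item We find the exact second-order term for the procedure of \cite{SN}. At such a density and for $\alpha=2$, the best constant is $C=1+(2.67\ldots+o(1))\sqrt{\ln n/d}$, where $d\asymp n^{1/3}$ is the optimal number of bins. AIC has the same value.
\item For every $s\in[9/8,2]$, both procedures are second-order minimax among all deterministic penalties.
\item For $9/8\le s<5/4$, they are second-order minimax among \emph{all} selection rules.
\item The threshold $5/4$ is sharp. For $s\ge5/4$ we construct a penalty that follows the fluctuations of the excess risks. It has a strictly smaller worst-case constant for $s<3/2$, and it is then minimax among all rules. For $s\ge3/2$ the minimax constant over all rules is zero.
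\end{itemize}

Section~\ref{s:frame} describes the framework and the procedures. Section~\ref{s:res} states the upper and lower bounds. Section~\ref{s:tools} reduces the problem to a Gaussian selection problem. All proofs are in Section~\ref{s:proofs}.

\section{Statistical Framework and Notations}\label{s:frame}

\subsection{Regular Histograms}

We observe independent $\xi_1,\dots,\xi_n$ with law $P$ and density $f$ on $[0,1]$, and $P_n$ is their empirical measure. Fix $A_+>0$ and let $\cM=\{2,\dots,\lfloor A_+n/\ln^2(n+1)\rfloor\}$. For $D\in\cM$, cut $[0,1]$ into $D$ equal cells. On a cell $I$, set $f_D=DP(I)$ and $\hat f_D=DP_n(I)$. The loss, the bias and the centered empirical risk, multiplied by $n$, are
\[
L(D)=n\KL(f,\hat f_D),\qquad B(D)=n\KL(f,f_D),\qquad E(D)=nP_n\ln(f/\hat f_D),
\]
where $\KL(f,g)=\int f\ln(f/g)$. A \emph{selection rule} is any statistic $\widehat D\in\cM$, possibly randomized. A penalty selects a minimizer of $E(D)+n\pen(D)$.

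For $1<s\le2$, let $\|f\|_s$ be the sum of $\|f\|_\infty$, $\|f'\|_\infty$ and the H\"older seminorm of order $s-1$ of $f'$. Put $\mathcal I(f)=\int f'^2/f$. The class $\cF(s,H)$ consists of the densities with $\|f\|_s\le H$, $f\ge1/H$ and $\mathcal I(f)\ge1/H$. At first order, $L(D)$ is
\[
F(D)=\frac{d^3}{4D^2}+\frac D2,\qquad\text{where}\quad d=d(f)=\big(n\mathcal I(f)/6\big)^{1/3}.
\]
The minimum of $F$ is $F(d)=3d/4$. We study the failure probability
\[
p_n(f,\widehat D,\kappa)=\PP_f\bigg(L(\widehat D)>\Big(1+\frac{4\kappa}3\sqrt{\frac{\ln n}{d}}\Big)\min_{D\in\cM}L(D)\bigg).
\]
One more feature of $f$ enters the results. With $\mathsf b(y)=6y^2-6y+1$ and $\{\cdot\}$ the fractional part, set
\[
r_k=\frac1{\mathcal I(f)}\int_0^1\frac{f'(x)^2}{f(x)}\,\mathsf b(\{kx\})\,dx\quad(k\in\mathbb Z),\qquad \rho(f)=\sup_k(-r_k).
\]
As $\mathsf b(\{y\})=6\pi^{-2}\sum_{l\ge1}l^{-2}\cos(2\pi ly)$, the sequence $(r_k)$ is a correlation function, and $r_k=O(|k|^{1-s})$ on $\cF(s,H)$. We have $0\le\rho\le1/2$. Moreover $\rho=0$ if $f'^2/f$ is convex, for instance if $f$ is affine or exponential.

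\subsection{Selection Procedures}

\begin{definition}
A sequence of deterministic nonnegative penalties is of \emph{Akaike type} if $n\pen(D)\ge3D/4$ for $D\ge n^{1/3}$ and large $n$, and if there is $c\ge0$ such that, for each $K$,
\[
n\pen(D)=D+(c+o(1))\sqrt{D\ln n}\qquad\text{uniformly for } n^{1/3}/K\le D\le Kn^{1/3}.
\]
\end{definition}

AIC, AICc and the penalty of \cite{BR} are of Akaike type with $c=0$. So is, with $c=\Delta$, the over-penalization of \cite{SN}:
\[
n\pen(D)=m\Big(1+\Delta\max\Big\{\sqrt{\tfrac{m\ln(n+1)}n},\sqrt{\tfrac{\ln(n+1)}m},\tfrac{\ln(n+1)}m\Big\}\Big),\qquad m=D-1 .
\]

We introduce two other rules. Let $q=\lceil\ln\ln n\rceil\vee3$. For $D\ge q$, group the cells into $\lfloor D/q\rfloor$ blocks of between $q$ and $2q$ consecutive cells. In each block, fit an affine function of the cell index to the values $2\sqrt{nP_n(I)}$ by least squares. Let $\widehat Q_D$ be the total residual sum of squares plus $2\lfloor D/q\rfloor$, and let $\widehat Q_D=0$ for $D<q$. The \emph{residual penalty} is
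\[
n\pen_{\rm res}(D)=\widehat Q_D\vee\tfrac34D .
\]
Local residuals are a classical way to estimate a variance \cite{GSJ}. Here they estimate the realized value of a chi-square statistic.

Finally, let $D_0=\lceil n^{1/3}\rceil$ and $\hat d^3=\frac{16}3D_0^2\big(E(D_0)-E(2D_0)-D_0/2\big)$, which does not involve $f$. The \emph{plug-in rule} minimizes $\hat d^3/(4D^2)+n\pen_{\rm res}(D)/2$.

\section{Theoretical Guarantees}\label{s:res}

Fix $\alpha\ge2$ and define
\begin{gather*}
\kappa_A(f)^2=2\max\big\{\tfrac73(\alpha+\tfrac14),\,(\tfrac73+\rho(f))\alpha\big\},\qquad
\kappa_R(f)^2=2\max\big\{\alpha+\tfrac14,\,(1+\rho(f))\alpha\big\},\\
\kappa_S=\big(\sqrt{8\alpha+4}-1\big)/\sqrt3 .
\end{gather*}

\subsection{Oracle Inequalities}\label{s:up}

\begin{theorem}\label{t:up}
Let $H,\eps>0$. In each case below, for $n$ large enough, $p_n(f,\widehat D,\kappa+\eps)\le n^{-\alpha}$ for all $f\in\cF(s,H)$.
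\begin{itemize}
\item[(a)] $s\ge9/8$, the penalty is of Akaike type, and $\kappa=\kappa_A(f)$.
\item[(b)] $s\ge3/2$, the penalty is of Akaike type, and $\kappa=\kappa_S$.
\item[(c)] $s\ge5/4$, the penalty is $\pen_{\rm res}$, and $\kappa=\kappa_R(f)$.
\item[(d)] $s\ge3/2$, $\widehat D$ is the plug-in rule, and $\kappa=0$.
\end{itemize}
\end{theorem}

\subsection{Matching Lower Bounds}\label{s:low}

From now on, $f_0$ is a positive, non-constant, $C^\infty$ density on $[0,1]$. Rules and penalties may depend on $n$, $f_0$, $s$ and $\alpha$.

\begin{theorem}\label{t:low}
Let $1<s\le2$ and consider a sequence of selection rules. In each case below, there are densities $f_n$ with $\|f_n-f_0\|_s\to0$ and $p_n(f_n,\widehat D,\kappa)>n^{-\alpha}$ for all large $n$.
\begin{itemize}
\item[(a)] $s<5/4$, the rules are arbitrary, and $\kappa<\kappa_A(f_0)$.
\item[(b)] $s<3/2$, the rules are arbitrary, and $\kappa<\kappa_R(f_0)$.
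\item[(c)] $s<3/2$, the rules come from deterministic penalties, and $\kappa<\kappa_A(f_0)$.
\item[(d)] The rules come from deterministic penalties, and $\kappa<\kappa_S$. For penalties of Akaike type one can take $f_n=f_0$.
\end{itemize}
\end{theorem}

Say that a sequence of rules \emph{achieves} $\kappa\ge0$ if, for some $\delta>0$ and all large $n$, we have $p_n(f,\widehat D,\kappa)\le n^{-\alpha}$ for every density with $\|f-f_0\|_s\le\delta$. Since $\rho$ is continuous for $\|\cdot\|_s$, the two theorems combine as follows.

\begin{corollary}
For $\alpha\ge2$, the infimum of the achievable $\kappa$ is:
\begin{center}
\begin{tabular}{l|ccc}
 & $9/8\le s<5/4$ & $5/4\le s<3/2$ & $3/2\le s\le2$\\ \hline
any given penalty of Akaike type & $\kappa_A(f_0)$ & $\kappa_A(f_0)$ & $\kappa_S$\\
all deterministic penalties & $\kappa_A(f_0)$ & $\kappa_A(f_0)$ & $\kappa_S$\\
all selection rules & $\kappa_A(f_0)$ & $\kappa_R(f_0)$ & $0$
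\end{tabular}
\end{center}
\end{corollary}

The first two rows coincide, so no deterministic correction improves on AIC at second order. For $\alpha=2$ and $\rho\le1/8$, the constants are $\kappa_A\approx3.24$, $\kappa_R\approx2.12$ and $\kappa_S\approx2.00$, and the residual penalty gains exactly the factor $\sqrt{7/3}$ in the middle column.

Problem~1 of \cite{SN} can also be read for a single density, known to whoever designs the penalty. Its solution is then degenerate.

\begin{proposition}\label{p:single}
Among sequences of deterministic penalties, the infimum of the $\kappa$ such that $p_n(f_0,\widehat D,\kappa)\le n^{-\alpha}$ for large $n$ is $\sqrt{\frac23(\alpha+\frac14)}$. It is reached by forcing $\widehat D=\lfloor d(f_0)\rfloor$.
\end{proposition}

\begin{remark}
Our results agree with the main theorem of \cite{SN}, but not with one refinement in its appendix. Theorem~A.2 there has a leading constant $1+O(n^{-\beta_+/((1+\beta_+)\beta_-)}\sqrt{\ln n})$ and a remainder of order $n^{-p/(p+1+r)}$, up to logarithms. For $f_0$ one may take $\beta_\pm=2$ and $p$ arbitrarily large. This would give $C=1+O(n^{-1/3+\eps})$, which Theorem~\ref{t:low}(d) excludes. A factor $1/2$ is lost in an exponent in the bound on $\eps_n^+(m_*)$ in that proof.
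\end{remark}

\begin{remark}
We do not determine the constants for $s<9/8$, for $\alpha<2$, or for densities that vanish or are unbounded. Being asymptotic, our results do not bear on the small-sample gains observed in \cite{SN}.
\end{remark}

\section{Probabilistic and Analytical Tools}\label{s:tools}

All estimates are uniform over $f\in\cF(9/8,H)$, or over the smaller class indicated, and over the models involved. An event is \emph{negligible} if its probability is $O(n^{-A})$ for every $A$, and its complement then holds \emph{with overwhelming probability} (w.o.p.). We write $R=o_*(a)$ if $|R|\le\eps a$ w.o.p.\ for each $\eps>0$. We write $R=O_*(a)$ if for each $A$ there is $K$ with $\PP(|R|>Ka)=O(n^{-A})$. Set
\begin{gather*}
u=\sqrt{d\ln n},\qquad \reg(D)=\big(L(D)-\min\nolimits_{\cM}L\big)/u,\\
\cW=\{D:|D-d|\le d/\ln n\},\qquad \cC=\{D:|D-d|\le d^{3/4}\},\\
\mu_D=\Big(B(D)+\tfrac D2-\min_{D'\in\cW}\big(B(D')+\tfrac{D'}2\big)\Big)\Big/u,\qquad \cS=\{D\in\cW:\mu_D\le\ln n\}.
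\end{gather*}
Let $\cC'$ be the set of multiples of $\lceil\ln^2n\rceil$ in $\cC$. It has $n^{1/4+o(1)}$ elements.

\subsection{The Number of Competing Models}\label{s:bias}

The term $1/4$ in the constants comes from the following count.

\begin{proposition}\label{p:bias}
We have $B(D)\asymp n/D^2$ for all $D$, $B(D)=d^3/(4D^2)+O(d^{7/8})$ for $D\asymp d$, and $|\cS|\le n^{1/4+o(1)}$. On $\cF(3/2,H)$ the error $O(d^{7/8})$ becomes $O(\sqrt d)$, so that
\begin{equation}\label{eq:parab}
\mu_D=\big(\tfrac34+o(1)\big)(D-d)^2/(du)+o(1),\qquad D\in\cW .
\end{equation}
\end{proposition}

\subsection{Gaussian Approximation of the Loss and of the Criterion}\label{s:gauss}

Let $Z$ be an isonormal process on $L^2(P)$, whose inner product and norm are $\ip\cdot\cdot$ and $\|\cdot\|$. Let $\Pi_D$ be the orthogonal projection on the functions that are constant on the $D$ cells. Put
\begin{gather*}
Q_D=\|\Pi_DZ\|^2,\qquad g_D=\sqrt n\ln(f/f_D),\qquad \Psi_D=\Pi_D-|\cC|^{-1}\textstyle\sum_{D'\in\cC}\Pi_{D'},\\
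X_D=\big(\ip Z{\Psi_DZ}-\tr\Psi_D\big)/(2u),\qquad Y_D=Z(g_D)/u .
\end{gather*}
We write $a_D\doteq b_D$ if, on $\cW$, the difference $a_D-b_D$ is $o_*(1)$ plus a term that does not depend on $D$.

\begin{proposition}\label{p:gauss}
The sample and $Z$ can be coupled so that the following hold.
\begin{itemize}
\item[(i)] $L(D)/u\doteq\mu_D+X_D$ and $(E(D)+D)/u\doteq\mu_D+Y_D-X_D$. On $\cF(5/4,H)$, $\widehat Q_D=Q_D+o_*(u)$ for $D\asymp d$.
\item[(ii)] For $D,D'\in\cW$, both $\tr(\Psi_D\Psi_{D'})$ and $\tr(\Psi_D\Pi_{D'})$ equal $\frac d3\one_{D=D'}+o(d)$, and $\ip{g_D}{g_{D'}}=\frac d2r_{D-D'}+o(d)$.
\item[(iii)] $\min L=(3/4+o_*(1))d$, and w.o.p.\ $\reg(D)\ge\frac12\ln n$ for all $D\notin\cS$. In each case of Theorem~\ref{t:up}, $\widehat D\in\cW$ w.o.p.
\end{itemize}
\end{proposition}

The fluctuation $X_D$ thus enters the loss and the AIC criterion with opposite signs. The \emph{limit model} replaces $(X,Y)$ by two independent centered Gaussian vectors $(W,V)$, with
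\[
\EE W_DW_{D'}=\frac{\one_{D=D'}}{6\ln n},\qquad \EE V_DV_{D'}=\frac{r_{D-D'}}{2\ln n}.
\]
The error $V_D-2W_D$ of AIC has $7/3$ times the variance of $V_D$. This is the origin of the factor $7/3$ in $\kappa_A$.

Call a function of $(X,Y)$ \emph{tame} if it is built from affine functions, whose linear parts have bounded $\ell^1$ norms, by a bounded number of nested operations. Each operation is a sum or difference of two terms, or a maximum or minimum of $n^{O(1)}$ terms.

\begin{proposition}\label{p:transfer}
Let $\phi$ be tame and $\eps,A>0$. For large $n$,
\[
\PP\big(\phi(X,Y)\ge0\big)\le n^{\eps}\,\PP\big(\phi(W,V)\ge-\eps\big)+n^{-A},
\]
and the same holds with $(X,Y)$ and $(W,V)$ exchanged.
\end{proposition}

The proof uses the smoothed-maximum interpolation of \cite{Ch}, extended to Wiener functionals in \cite{NPV,Ko}. We run it in a multiplicative form, which keeps track of polynomially small probabilities.

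\subsection{Least Favorable Perturbations}\label{s:pert}

In this subsection all notation refers to $f_0$. Let $F_0$ be its distribution function and $M=\lfloor d\ln n\rfloor$. Let $\Pi_*$ be the projection on the span of the centered orthonormal functions $\sqrt2\cos(\pi kF_0)$, $1\le k\le M$. For $h$ in this span, put $f^h=f_0(1+h/\sqrt n)$. Bernstein's inequality for trigonometric polynomials gives
\begin{equation}\label{eq:bern}
\|f^h-f_0\|_s\le d^{\,s-3/2+o(1)}\|h\|_\infty .
\end{equation}
The first perturbation lowers the bias of a single model.

\begin{lemma}\label{l:dip}
For each $i\in\cC$ there is $h_i$ in the range of $\Pi_*$ with $\|h_i\|^2=O(\ln n)$, $\|h_i\|_\infty=O(\ln^2n)$ and $\ip{h_i}{g_D}=-u\one_{D=i}+o(u)$ on $\cW$. For fixed $\nu$, the bias under $f^{\nu h_i}$ is $B(D)-\nu u\one_{D=i}+o(u)$ on $\cW$.
\end{lemma}

When $s<5/4$, a random perturbation can also imitate the fluctuations of $X$. Let $\iota\in\{0,1\}$ indicate whether we use one, and set
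\[
\sigma^2=1+\tfrac43\iota,\qquad \Gamma_{DD'}=r_{D-D'}+\tfrac43\iota\one_{D=D'},\qquad T=2\iota X-Y .
\]

\begin{proposition}\label{p:prior}
Let $9/8\le s<3/2-\iota/4$. Fix $K,\eps>0$ and $\nu,\kappa\ge0$. Let $i\neq j$ be in $\cC$, and put $\mu'_D=\mu_D-\nu\one_{D\in\{i,j\}}$. Given a selection rule, there is a law $\QQ$ for $(\widehat D,X,Y)$, under which $(X,Y)$ is distributed as in Section~\ref{s:gauss}, with the following property.

Let $c\in[-K,K]^{\cW}$ have at most three nonzero entries, and put $\ell_c=\mu'+X-\Gamma c$. Let $\cE$ be an event on which $\widehat D\notin\cW$ or $\ell_c(\widehat D)-\min\ell_c\ge\kappa+\eps$. Then some density $f_n$ with $\|f_n-f_0\|_s=o(1)$ satisfies, for any given $A$ and large $n$,
\[
\PP_{f_n}\big(\reg(\widehat D)>\kappa\big)\ge n^{-\eps}\,\EE_\QQ\big[n^{\,2c\cdot T-c\cdot\Gamma c}\one_\cE\big]-n^{-A}.
\]
\end{proposition}

Random high-frequency alternatives are standard in nonparametric testing \cite{IS}. The comparison of likelihood ratios through a strong approximation follows the idea of Nussbaum \cite{Nu}.

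\section{Proofs}\label{s:proofs}

We write $\psi(y)=\{y\}-\frac12=-\sum_{l\ge1}\sin(2\pi ly)/(\pi l)$, and $\TV$ for total variation. We use freely the Gaussian bound $\ip Z{NZ}-\tr N=O_*(\|N\|_{\rm HS}\sqrt{\ln n}+\|N\|_{\rm op}\ln n)$. We also use, for $1$-periodic $g$, the following consequence of Parseval's identity:
\begin{equation}\label{eq:jack}
\sum_{|k|\ge m}|\hat g(k)|^2\le C\sup_{|y|\le1/m}\int_0^1|g(x+y)-g(x)|^2dx .
\end{equation}

\subsection{Proofs Related to Section~\ref{s:bias}}

\begin{proof}[Proof of Proposition~\ref{p:bias}]
We have $\KL(f,f_D)\asymp\int(f-f_D)^2$. This is of order $D^{-2}$, because $f'$ is bounded, and is bounded away from zero on an interval of length bounded below.

Let $h=1/D$, and let $\Theta(a,b)=a\wedge b-ab$ on $[0,1]^2$ and $\Theta=0$ elsewhere. Up to $O(h^4)$, the cell $[x,x+h]$ contributes to $\KL(f,f_D)$ the amount
\[
\frac1{2f(x)}\int_x^{x+h}(f-f_D)^2=\frac{h^3}{2f(x)}\iint\Theta(a,b)f'(x+ha)f'(x+hb)\,da\,db .
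\]
Using $2yz=y^2+z^2-(y-z)^2$ and $\int\Theta(a,b)\,db=(1-\mathsf b(a))/12$, we get for $D\asymp d$
\begin{equation}\label{eq:B}
B(D)=\frac{d^3}{4D^2}(1-r_D)-\frac n{4D^3}\sum_{j=0}^{D-1}G_{1/D}(j/D)+O(1),
\end{equation}
where $G_h(x)=f(x)^{-1}\iint\Theta(a,b)\big(f'(x+ha)-f'(x+hb)\big)^2da\,db$ and $f'$ is extended as a constant beyond $1$. Since $r_D=O(D^{1-s})$ and $G_h=O(h^{2s-2})$, this proves everything except the bound on $|\cS|$.

Take $s=9/8$. The kernel $\Theta$ is Lipschitz on $\mathbb R^2$. Changing variables to $x+ha$ and $x+hb$ shows that, for $h\asymp1/d$, $G_h(x)$ is Lipschitz in $(x,h)$ with constant $O(d^{3/4})$. Let $G=G_{1/d}$ and $\zeta_D=\int_0^1G'(x)\psi(Dx)dx$. By Euler's summation formula, the second term of \eqref{eq:B} equals, on $\cW$, a constant plus $O(1+|\zeta_D|+d^{-1/4}|D-d|)$.

Apply the inequalities of Bessel and Minkowski to the first $\lfloor d\rfloor$ harmonics of $\psi$. The remainder has $L^2$ norm $O(d^{-1/2})$, so $\sum_\cW\zeta_D^2=O(d^{3/2}\ln^2n)$. Next, \eqref{eq:jack} applied to the periodic extension of $f'^2/f$, and the Fourier series of $\mathsf b$, give $\sum_\cW(dr_D)^2=O(d^{7/4})$. Hence $|\zeta_D|+d|r_D|\le\sqrt d$ for all $D\in\cW$, with $O(d^{3/4})$ exceptions. For non-exceptional $D$,
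\[
B(D)+D/2=\text{const}+\big(\tfrac34+o(1)\big)(D-d)^2/d+O\big(\sqrt d+d^{-1/4}|D-d|\big).
\]
Some non-exceptional $D$ lies within $O(d^{3/4})$ of $d$. So every non-exceptional element of $\cS$ has $|D-d|=O(\sqrt{du\ln n})$, and this bound is $n^{1/4+o(1)}$.
\end{proof}

\subsection{Proofs Related to Section~\ref{s:gauss}}

\begin{proof}[Proof of Proposition~\ref{p:gauss}]
(i) By the theorem of Koml\'os, Major and Tusn\'ady \cite{KMT}, there is a coupling for which
\[
\Lambda=\sup_x\big|n(P_n-P)[0,x]-\sqrt n\,Z(\one_{[0,x]}-P[0,x])\big|
\]
satisfies $\PP(\Lambda>C\ln n+z)\le Ce^{-z/C}$ for $z>0$. Integration by parts gives
\begin{equation}\label{eq:kmt}
|n(P_n-P)g-\sqrt n\,Z(g-Pg)|\le\Lambda\TV(g).
\end{equation}
Fix $K\ge2$ and let $\ln^2n\le\eta\le n^{1/100}$. Let $\Omega(\eta)$ be the event that $\Lambda\le\eta$, $|Z(1)|\le\eta$, and $|Z(\one_I)|\le\eta/\sqrt d$ for all intervals of length at most $K/d$. Its complement has probability at most $e^{-\eta/C}$.

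Let $d/K\le D\le Kd$ and $\varphi_I=\one_I/\sqrt{P(I)}$. Since $nP(I)\asymp d^2$, the standardized counts $z_I=\sqrt n(P_n-P)\varphi_I$ satisfy, on $\Omega(\eta)$,
\[
z_I=Z(\varphi_I)-Z(1)\sqrt{P(I)}+O(\eta/d)=O(\eta).
\]
By Taylor's formula, both $n\KL(f_D,\hat f_D)$ and $n\KL(\hat f_D,f_D)$ equal $\frac12\sum z_I^2+O(\eta^3)=Q_D/2+O(\eta^3)$. We have the exact identities
\begin{equation}\label{eq:ident}
L(D)=B(D)+n\KL(f_D,\hat f_D),\qquad E(D)=B(D)+\sqrt n(P_n-P)g_D-n\KL(\hat f_D,f_D),
\end{equation}
and $\TV(g_D)=O(\sqrt n)$. Thus, on $\Omega(\eta)$,
\begin{gather}
L(D)=B(D)+\tfrac12Q_D+O(\eta^3),\qquad E(D)=B(D)+Z(g_D)-\tfrac12Q_D+O(\eta^3),\label{eq:LE}\\
\sqrt n\ln(\hat f_D/f_D)=\Pi_DZ-Z(1)+O(\eta^2/\sqrt d)\quad\text{uniformly on }[0,1].\label{eq:log}
\end{gather}
Taking $\eta=\ln^2n$ gives the first two claims.

Now let $f\in\cF(5/4,H)$, and let $R$ be the residual projection of the blockwise fit in $\mathbb R^D$. We have
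\[
2\sqrt{nP_n(I)}=(2\sqrt n-Z(1))\sqrt{P(I)}+Z(\varphi_I)+O(\eta^2/d).
\]
On a block, $\sqrt{DP(I)}$ is within $O((q/D)^{5/4})$ of an affine function of the index. So $R$ maps the first term to a vector of squared norm $O(n(q/D)^{5/2})=O(q^{5/2}\sqrt d)=o(u)$. This vector has a fixed direction, so its inner product with the second term is $O_*(\sqrt{u\ln n})$. The last term has norm $O(\eta^2/\sqrt d)$ and contributes $O_*(\eta^2)$. Finally, $\|R(Z(\varphi_I))_I\|^2$ is $Q_D$ minus a chi-square variable with $2\lfloor D/q\rfloor$ degrees of freedom, whose deviations are $O_*(u/\sqrt q)$. Hence $\widehat Q_D=Q_D+o_*(u)$.

(ii) Let $D\le D'$ be in $\cW$, with cells $I$ and $I'$, and let $m=\gcd(D,D')$. Then
\[
\tr(\Pi_D\Pi_{D'})=\sum_{I,I'}\frac{P(I\cap I')^2}{P(I)P(I')}=(1+o(1))\,DD'\sum_{I,I'}|I\cap I'|^2 .
\]
The point $j/D$ cuts a cell $I'$ in the proportion $y_j=\{jD'/D\}$, and no cell is cut twice. For $0\le j<D$, the $y_j$ run $m$ times through the multiples of $m/D$ in $[0,1)$. Therefore
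\[
DD'\sum_{I,I'}|I\cap I'|^2=\frac D{D'}\Big(D'-2\sum_jy_j(1-y_j)\Big)=D-\frac{D^2}{3D'}+\frac{m^2}{3D'}.
\]
If $D\ne D'$, then $m\le D'-D=o(d)$. So $\tr(\Pi_D\Pi_{D'})=\frac d3(2+\one_{D=D'})+o(d)$, which gives the claims on $\Psi_D$.

Next,
\begin{equation}\label{eq:saw}
g_D(x)=\frac{\sqrt n}D\Big(\frac{f'(x)}{f(x)}\psi(Dx)+o(1)\Big).
\end{equation}
Write $D'x=Dx+(D'-D)x$. The second term varies by $o(1)$ over a cell, and $\int_0^1\psi(y)\psi(y+z)dy=\mathsf b(\{z\})/12$. Summing over the cells gives $\ip{g_D}{g_{D'}}=n\mathcal I(f)(r_{D-D'}+o(1))/(12d^2)$, and $n\mathcal I(f)=6d^3$.

(iii) We use \cite[Theorem 3.1]{SN} in the following form. If $D\min_IP(I)$ is bounded below and $D=o(n/\ln n)$, then both $n\KL(f_D,\hat f_D)$ and $n\KL(\hat f_D,f_D)$ equal
\[
D/2+O_*\big(D\sqrt{D\ln n/n}+\sqrt{D\ln n}+\ln n\big).
\]
Hoeffding's inequality gives $\sqrt n(P_n-P)g_D=O_*(\sqrt{n\ln n}/D)$. By \eqref{eq:ident}, on all of $\cM$, $L(D)$ and $E(D)$ equal $B(D)+D/2$ and $B(D)-D/2$, up to $o_*(B(D)+D+d)$. On $\cF(3/2,H)$, \eqref{eq:LE} also gives $E(D)=d^3/(4D^2)-D/2+O_*(u)$ for $D\asymp d$, whence
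\begin{equation}\label{eq:dhat}
\hat d^3=d^3+O_*(d^2u).
\end{equation}
So, for $K$ large, $L$ and the criteria of Theorem~\ref{t:up} all exceed $d$ outside $[d/K,Kd]$, w.o.p. Inside this interval they all equal $F(D)+O_*(d^{7/8})$, and $F(D)-F(d)\ge d/(C\ln^2n)$ outside $\cW$. On $\cW\setminus\cS$, use (i) and $X_D=O_*(1)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:transfer}]
Let $G=(X,Y)$, and let $G'=(W,V)$ be independent of $G$, with covariance $\Sigma$. Each $G_a$ is a centered linear or quadratic form in $Z$, of degree $q_a$. Gaussian integration by parts gives $\EE[G_a\Phi(G)]=\sum_b\EE[S_{ab}\partial_b\Phi(G)]$, with $S_{ab}=\ip{\nabla G_a}{\nabla G_b}/q_a$. The gradients are $\Psi_DZ/u$ and $g_D/u$. Each $S_{ab}$ differs from its mean by $O_*(1/u)$. By Proposition~\ref{p:gauss}(ii), $\Delta=\max|S_{ab}-\Sigma_{ab}|$ is therefore $o_*(1/\ln n)$. Also $\EE\Delta^2\le n^{O(1)}$.

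Replace each maximum in $\phi$ by $\lambda^{-1}\ln\sum\exp(\lambda\,\cdot)$, and likewise each minimum, where $\lambda$ is a large multiple of $\ln n$. The resulting function $\tilde\phi$ satisfies $|\tilde\phi-\phi|\le\eps/4$, $\sum_a|\partial_a\tilde\phi|\le C$ and $\sum_{a,b}|\partial_{ab}\tilde\phi|\le C\ln n$. Take a smooth $\chi:\mathbb R\to[0,1]$, equal to $1$ below $-3\eps/4$ and to $0$ above $-\eps/4$. Then $\Phi=n^{-(A+1)\chi(\tilde\phi)}$ satisfies
\[
\one_{\phi\ge0}\vee n^{-A-1}\le\Phi\le\one_{\phi\ge-\eps}+n^{-A-1},\qquad\sum_{a,b}|\partial_{ab}\Phi|\le C\Phi\ln^2n .
\]
Put $G_t=\sqrt t\,G+\sqrt{1-t}\,G'$ and $m(t)=\EE\Phi(G_t)$. Then
\[
|m'(t)|=\tfrac12\Big|\sum_{a,b}\EE\big[(S_{ab}-\Sigma_{ab})\partial_{ab}\Phi(G_t)\big]\Big|\le C\ln^2n\;\EE[\Delta\,\Phi(G_t)]=o(\ln n)\,m(t).
\]
In the last step, the negligible event where $\Delta$ is large is absorbed because $m\ge n^{-A-1}$. Thus $m(1)/m(0)=n^{o(1)}$, which gives both inequalities.
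\end{proof}

\begin{remark}\label{r:stab}
Suppose that $\|f-f_0\|_{9/8}\le n^{-c}$ for some $c>0$. Then $d(f)/d(f_0)=1+O(n^{-c})$, and $r_k(f)=r_k(f_0)+o(1)$ uniformly in $k$. The two proofs above remain valid under $f$ if we keep the $d$, $u$, $\cW$, $\cC$ and $(r_k)$ of $f_0$, with $\mu$ computed from the bias of $f$. We do so in the lower bounds.
\end{remark}

\subsection{Proofs Related to Section~\ref{s:pert}}

Apply \eqref{eq:jack} to the even periodic extension of $g\circ F_0^{-1}$. This gives $\|g-Pg-\Pi_*g\|^2\le C\|g\|_\infty\TV(g)/M$. Taking $g=g_D$ and $g=\varphi_I$, we get on $\cW$
\begin{equation}\label{eq:proj}
\|g_D-\Pi_*g_D\|^2+\|\Pi_D-\Pi_*\Pi_D\|_{\rm HS}^2=O(d/\ln n).
\end{equation}
The bound on Lebesgue constants gives $\|\Pi_*g\|_\infty\le C\|g\|_\infty\ln n$.

\begin{proof}[Proof of Lemma~\ref{l:dip}]
Take a closed interval on which $f_0'\ne0$. Inside it, take an interval of length $1/m$, with $m$ an integer, and convolve its uniform density with a narrow mollifier. The result $\chi$ is smooth, is supported where $f_0'\neq0$, and satisfies $\int\chi(x)\cos(2\pi mkx)dx=\one_{k=0}$ for $k\in\mathbb Z$. Put
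\[
h(x)=\frac{2\pi m\,ud}{\sqrt n}\,\frac{\chi(x)}{f_0'(x)}\sin(2\pi m\,i\,x),\qquad\text{so that }\|h\|_\infty=O(\sqrt{\ln n}).
\]
By \eqref{eq:saw}, $\ip h{g_D}/u=2\pi m\int\chi(x)\sin(2\pi m\,i\,x)\psi(Dx)dx+o(1)$. The harmonic $l=m$ of $\psi$ contributes exactly $-\one_{D=i}$. For $l\ne m$ we have $|lD\pm mi|\ge ld/C$, so the other harmonics contribute $O(1/d)$ in total. By \eqref{eq:proj}, $h_i=\Pi_*h$ has the required properties.

For the last claim, let $f=f^{\nu h_i}$. Then
\[
n\KL(f,f_D)=B(D)+\nu\ip{h_i}{g_D}+n\KL(f,f_0)-n\KL(f_D,(f_0)_D),
\]
and $0\le n\KL(f_D,(f_0)_D)\le n\KL(f,f_0)\le\nu^2\|h_i\|^2=o(u)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:prior}]
\emph{The priors.} Put $h^\circ=\nu(h_i+h_j)$, $\tau=30\iota K\ln n/u$ and
\[
m_c=-\frac{2\ln n}u\,\Pi_*\sum_Dc_Dg_D,\qquad N_c=\frac{4\iota\ln n}u\,\Pi_*\Big(\sum_Dc_D\Psi_D\Big)\Pi_* .
\]
Let $\pi_c$ be the Gaussian law on the range of $\Pi_*$ with mean $h^\circ+m_c$ and covariance $C_c=\tau\Pi_*+(1+\tau)N_c$. We have $0\le C_c\le2\tau\Pi_*$, so the pointwise variance of $h\sim\pi_c$ is $O(\tau M)$. By Bernstein's inequality, $\|h\|_\infty$ is controlled by the values of $h$ at $O(M)$ points. Hence, w.o.p.,
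\begin{equation}\label{eq:adm}
\|h\|_\infty\le d^{\iota/4}\ln^3n .
\end{equation}
By \eqref{eq:bern}, $f^h$ is then a density and $\|f^h-f_0\|_s$ is polynomially small.

\emph{The Gaussian experiment.} Let $\PP_0$ be the joint law, under $f_0$ and the coupling of Proposition~\ref{p:gauss}, of $\omega=(\xi_1,\dots,\xi_n,Z,\widehat D)$. Define
\[
\QQ_c(dh,d\omega)=\pi_c(dh)\,e^{Z(h)-\|h\|^2/2}\,\PP_0(d\omega).
\]
Under $\QQ_c$, the process $Z-h$ is isonormal and independent of $h$. Let $\QQ$ be the law of $\omega$ under $\QQ_0$. Then $Z'=(\mathrm{Id}+\tau\Pi_*)^{-1/2}(Z-h^\circ)$ is isonormal under $\QQ$, and we build $(X,Y)$ from $Z'$.

Under $\QQ_c$, $Z'$ has mean $m=m_c/\sqrt{1+\tau}$ and covariance $\mathrm{Id}+N_c$. Since $\|N_c\|_{\rm op}=O(\ln n/u)$ and $\|N_c\|_{\rm HS}^2+\|m\|^2=O(\ln n)$, the law of $\omega$ under $\QQ_c$ has log-density with respect to $\QQ$ equal to
\begin{multline}\label{eq:LR}
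Z'(m)-\tfrac12\|m\|^2+\tfrac12\big(\ip{Z'}{N_cZ'}-\tr N_c\big)-\tfrac14\tr N_c^2+o_*(1)\\
=\big(2c\cdot T-c\cdot\Gamma c+o_*(1)\big)\ln n .
\end{multline}
Here we used \eqref{eq:proj} and Proposition~\ref{p:gauss}(ii). The second moment of this density is
\[
\det(\mathrm{Id}-N_c^2)^{-1/2}\exp\ip m{(\mathrm{Id}-N_c)^{-1}m}=n^{O(1)},
\]
so $\QQ$-negligible events are $\QQ_c$-negligible. By the same formula, $d\QQ/d\PP_0$ has second moment $\exp(O(\ln^2n))$. Therefore $\Omega(\eta)$, with $\eta=n^{1/100}$, holds w.o.p.\ under $\QQ_c$.

\emph{The likelihood.} Assume $\Omega(\eta)$ and \eqref{eq:adm}. Then $\TV(h)\le d^{5/4+o(1)}$, and \eqref{eq:kmt} gives $\sqrt nP_nh=Z(h)+o(1)$. Intervals of length at most $1/d$ have $|(P_n-P)(I)|=O(\eta/d^2)$. Integrating by parts on $\lceil d\rceil$ such intervals,
\[
|(P_n-P)h^2|\le C\eta d^{-2}\big(d\|h\|_\infty^2+\TV(h^2)\big)=o(1).
\]
As $\|h\|_\infty^3=o(\sqrt n)$, we obtain
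\begin{equation}\label{eq:true}
\prod_{k=1}^n\frac{f^h(\xi_k)}{f_0(\xi_k)}=\exp\big(Z(h)-\|h\|^2/2+o(1)\big).
\end{equation}

\emph{The loss.} The loss under $f^h$ is exactly
\[
n\KL(f^h,\hat f_D)=n\KL(f^h,f_0)+n\KL(f_0,\hat f_D)+\ip h{g_D}-\sqrt n\,\ip h{\ln(\hat f_D/(f_0)_D)}.
\]
By \eqref{eq:LE} and \eqref{eq:log}, it equals $B(D)+Q_D/2+\ip h{g_D}-Z(\Pi_Dh)+o(u)$ on $\cW$, plus a term free of $D$. Under $\QQ_c$, Gaussian concentration, \eqref{eq:proj}, Lemma~\ref{l:dip} and Proposition~\ref{p:gauss}(ii) give
\begin{align*}
Q_D&=\|\Pi_DZ'\|^2+\tau\tr(\Pi_D\Pi_*)+o_*(u)=\|\Pi_DZ'\|^2+\tau d+o_*(u),\\
\ip h{g_D}&=u\Big(\mu'_D-\mu_D-\textstyle\sum_{D'}r_{D-D'}c_{D'}\Big)+o_*(u),\\
Z(\Pi_Dh)&=\|\Pi_Dh\|^2+o_*(u)=\tr(\Pi_DC_c)+o_*(u)=\tau d+\tfrac43\iota c_Du+o_*(u).
\end{align*}
Hence $n\KL(f^h,\hat f_D)/u\doteq\ell_c(D)$ under $\QQ_c$.

Under $f^h$, any $D\notin\cW$ has regret above $\kappa$ w.o.p., by Remark~\ref{r:stab}. So \eqref{eq:true} shows that the $\pi_c$-integral of $\PP_{f^h}(\reg(\widehat D)>\kappa)$ over the set \eqref{eq:adm} is at least $\frac12\QQ_c(\cE)$ minus a negligible term. We conclude by \eqref{eq:LR}.
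\end{proof}

\subsection{Proofs Related to Section~\ref{s:up}}

By Proposition~\ref{p:gauss}(iii), $p_n(f,\widehat D,\kappa)$ lies between the two probabilities $\PP_f(\reg(\widehat D)>\kappa\pm\eps)$, up to negligible terms. It is therefore enough to study $\reg(\widehat D)$.

Given the expansions of the loss and of a criterion on a set of models, let $\reg^\circ(D)$ and $\gap(D)$ be their excesses over their respective minima on this set. Both are tame functions of $(X,Y)$.

\begin{proof}[Proof of Theorem~\ref{t:up}]
In case (d), $(\hat d^3-d^3)/D^2$ varies by $o_*(u)$ over $\cW$, by \eqref{eq:dhat}. So the plug-in criterion, divided by $u$, is $\doteq L(D)/u$, and $\reg(\widehat D)=o_*(1)$.

In the other cases, the criterion divided by $u$ is $\doteq\crit(D)$, where $\crit=\mu+Y-X$ in (a) and (b), and $\crit=\mu+Y+X$ in (c). Thus $\widehat D\in\cS$ w.o.p., and, working on $\cS$,
\[
\reg(\widehat D)\le\max_{D\in\cS}\big(\reg^\circ(D)-\gap(D)\big)+o_*(1).
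\]
By Proposition~\ref{p:transfer}, it suffices to bound this maximum in the limit model. We say that $R$ has \emph{proxy} $v$ if $\EE n^{\lambda R}\le2n^{\lambda^2v/2}$ for all $\lambda\ge0$. This implies $\PP(R\ge x)\le2n^{-x^2/(2v)}$.

(c) Let $a$ minimize $\mu+W$. Then $\reg^\circ(D)-\gap(D)\le V_a-V_D$. Given $W$, this variable has proxy $1-r_{D-a}$. The number of $k$ with $r_k<-\eps$ is bounded. So the maximum exceeds $x$ with probability at most
\[
n^{1/4+o(1)-x^2/(2(1+\eps))}+Cn^{-x^2/(2(1+\rho))}.
\]

(a) Let $a$ minimize $\mu-W$, and put $U=\min(\mu-W)-\min(\mu+W)$. From $\min\crit\le\crit(a)$ we get
\[
\reg^\circ(D)-\gap(D)\le(2W_D+U)+(V_a-V_D).
\]
By symmetry, $\EE U=0$. As functions of $W$, the variables $U$ and $2W_D+U$ have Lipschitz constants $2$ and $\sqrt8$. By Gaussian concentration, they have proxies $2/3$ and $4/3$. Conditioning on $W$ and summing over $D$, the models with $r_{D-a}\ge-\eps$ contribute a probability at most $n^{1/4+o(1)-x^2/(2(7/3+\eps))}$.

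It remains to treat $D=a+k$ for boundedly many $k\ne0$. Let
\[
U'=\min(\mu-W)-\min_{j\ne D}(\mu_j+W_j)\le U .
\]
Then $2W_D+U\le\max(0,2W_D+U')$. Given $a$ and $(W_j)_{j\ne D}$, the variable $U'$ is fixed, and $W_D$ is a Gaussian variable conditioned to lie below a threshold. This conditioning only decreases $\EE n^{2\lambda W_D}$. Hence $2W_{a+k}+U$ has proxy $2/3+2/3$. These models contribute at most $Cn^{-x^2/(2(7/3+\rho))}$.

(b) On $\cC'$ we have $\mu_D=o(1)$ by \eqref{eq:parab}, and the variables $V_D-W_D$ have variance $2/(3\ln n)$ and correlations $o(1)$. By Slepian's lemma, we may compare them with independent variables plus a common $o_*(1)$ term. As $|\cC'|=n^{1/4+o(1)}$, this gives $\min\crit\le-1/\sqrt3+\eps$ w.o.p. Since $\mu\ge0$, we then have
\[
\reg^\circ(D)-\gap(D)\le-1/\sqrt3+\eps+\max_{j\in\cS}(2W_D-V_D-W_j).
\]
There are at most $n^{1/2+o(1)}$ pairs $(D,j)$, each with proxy $4/3$. Their maximum exceeds $\sqrt{\frac83(\alpha+\frac12)}+\eps$ with probability at most $n^{-\alpha-\eps}$.
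\end{proof}

\subsection{Proofs Related to Section~\ref{s:low}}

All notation refers to $f_0$. Thus $\mu\ge0$, and $\mu=o(1)$ on $\cC$. We may increase $s$, so we assume $s\ge9/8$. The constants are continuous in $\alpha$. It is therefore enough to show the following, for each $\alpha\ge1.99$ and each small $\eps$: under a suitable $f_n$, the regret is at least the announced constant minus $O(\eps)$ with probability at least $n^{-\alpha-O(\eps)}$.

In $\kappa_A$ and $\kappa_R$ we treat the two terms of the maximum separately. The second matters only if $\rho>0$, and then $r_{i-j}=-\rho$ for some $i,j\in\cC$.

\begin{proof}[Proof of Theorem~\ref{t:low}(a) and (b)]
We use Proposition~\ref{p:prior} with $\iota=1$ for (a) and $\iota=0$ for (b). Let $\one_i$ be the $i$th unit vector.

\emph{The constant $\sqrt{2(\sigma^2+\rho)\alpha}$.} Take $i,j$ with $r_{i-j}=-\rho$, and let $\nu$ be a large constant. Consider the event that $\max_\cW|X|\le1$ and that $|X|+|Y|\le\eps$ at $i$ and $j$. By Proposition~\ref{p:transfer}, it has probability at least $n^{-\eps}$. After exchanging $i$ and $j$ if necessary, $\widehat D\ne i$ on a part $\cE$ carrying half of its mass. Let $c=t(\one_i-\one_j)$, where $c\cdot\Gamma c=2t^2(\sigma^2+\rho)=\alpha$. On $\cE$ we have $c\cdot T=O(\eps)$ and
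\[
\ell_c(j)-\ell_c(i)=2t(\sigma^2+\rho)+O(\eps)=\sqrt{2(\sigma^2+\rho)\alpha}+O(\eps).
\]
For large $\nu$, $\ell_c$ is larger still outside $\{i,j\}$. Proposition~\ref{p:prior} concludes.

\emph{The constant $\sqrt{2\sigma^2(\alpha+1/4)}$.} Take $\nu=0$, and write this constant as $2\sigma^2t$, where $2\sigma^2t^2=\alpha+\frac14$. Then $t>1.05$ if $\iota=0$, and $t>0.69$ if $\iota=1$. Call two models \emph{close} if they differ by at most $\ln n$. For $i\ne j$ in $\cC'$, put $c^\circ=t(\one_i+\one_j)$ and
\[
X^\circ=X-\tfrac23\iota c^\circ,\qquad Y^\circ_D=Y_D+t(r_{D-i}+r_{D-j}),\qquad T^\circ=2\iota X^\circ-Y^\circ=T-\Gamma c^\circ .
\]
Let $\cE_{ij}$ be the event that
\begin{itemize}
\item $|X^\circ|\le1$ on $\cW$,
\item $|X^\circ|+|Y^\circ|\le1/\sqrt3+\eps$ on $\cS$,
\item $|X^\circ|+|Y^\circ|\le\eps$ at the models close to $i$ or $j$.
\end{itemize}
The vector $(W,V)$ itself obeys these bounds, with a margin $\eps/2$, with probability tending to one. The Cameron-Martin formula and Proposition~\ref{p:transfer} give
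\[
\QQ(\cE_{ij})\ge n^{-c^\circ\cdot\Gamma c^\circ-O(\eps)}=n^{-\alpha-1/4-O(\eps)}.
\]
Since $t>1/\sqrt3$, on $\cE_{ij}$ the two smallest values of $Y$ on $\cC'$ are at $i$ and $j$. So distinct pairs give disjoint events. Let $\mathcal N_j=\{j\}$ if $\iota=1$, and let $\mathcal N_j$ be the set of models close to $j$ if $\iota=0$. We distinguish whether or not the rule trusts the two models that look best.

\emph{Case 1: for every pair, the event $\{\widehat D\in\mathcal N_i\cup\mathcal N_j\text{ or }\widehat D\notin\cS\}$ carries at least half of the mass of $\cE_{ij}$.} Order each pair $(i,j)$ so that $\{\widehat D\in\mathcal N_j\text{ or }\widehat D\notin\cS\}$ carries at least a quarter. Some $i$ comes first in at least $(|\cC'|-1)/2$ pairs. The union $\cE$ of the corresponding parts has probability at least $n^{-\alpha-O(\eps)}$. Take $c=2t\one_i$. On $\cE$ we have $T_i=\sigma^2t+O(\eps)$, so $2c\cdot T-c\cdot\Gamma c=O(\eps)$. If $\widehat D\in\mathcal N_j$, then $X_{\widehat D}=X_i+O(\eps)$, and so $\ell_c(\widehat D)-\ell_c(i)\ge2\sigma^2t-O(\eps)$. If $\widehat D\in\cW\setminus\cS$, this difference tends to infinity. Proposition~\ref{p:prior} concludes.

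\emph{Case 2: this fails for some pair.} Since $|\cS|\le n^{1/4+o(1)}$, there are $l\in\cS\setminus(\mathcal N_i\cup\mathcal N_j)$ and a bounded number $z$ such that
\[
\cE=\cE_{ij}\cap\{\widehat D=l,\ |T^\circ_l-z|\le\eps\}\quad\text{satisfies}\quad\QQ(\cE)\ge n^{-\alpha-1/2-O(\eps)}.
\]
We may assume that $l$ is not close to $i$. Define $y>0$ by $2\sigma^2y^2=\alpha-\frac14$, and put $x=y-z/\sigma^2$ and $c=c^\circ+y\one_i-x\one_l$. Note that $\sigma^2x^2+2xz\le\sigma^2y^2$. Hence, on $\cE$,
\[
2c\cdot T-c\cdot\Gamma c=2\sigma^2t^2-2xz-\sigma^2(x^2+y^2)+O(\eps)\ge\tfrac12-O(\eps),
\]
and
\[
\ell_c(l)-\ell_c(i)\ge2\sigma^2y+\Big[X^\circ_l-T^\circ_l+t\big(1+\tfrac23\iota-r_{l-j}\big)\Big]-O(\eps).
\]
We have $|X_l^\circ-T_l^\circ|\le|X_l^\circ|+|Y_l^\circ|$. If $l$ is not close to $j$, the bracket is at least $t(1+\frac23\iota)-1/\sqrt3-O(\eps)$. If $l$ is close to $j$, then $\iota=1$ and the bracket is at least $2t/3-O(\eps)$. In all cases it exceeds $0.45$ for small $\eps$. On the other hand,
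\[
2\sigma^2(t-y)=\sigma\Big(\sqrt{2\alpha+\tfrac12}-\sqrt{2\alpha-\tfrac12}\Big)<0.39\qquad\text{for }\alpha\ge1.99 .
\]
So $\ell_c(l)-\ell_c(i)\ge2\sigma^2t$, and Proposition~\ref{p:prior} concludes again.
\end{proof}

We turn to deterministic penalties, and put $e_D=(n\pen(D)-D)/u$. The criterion is $\doteq\mu_D+e_D+Y_D-X_D$, with $\mu$ computed under the true density. Suppose that the models outside a set $J\subset\cW$ have regret above $\kappa$, except with probability $O(n^{-\alpha-1})$. If $\widehat D\in J$, then $\gap(\widehat D)=o_*(1)$. Apply Proposition~\ref{p:transfer} to the tame function $\min_{D\in J}\max\{\reg^\circ(D)-\kappa,\gap(D)\}-\eps$. It then suffices to bound from below, in the limit model, the probability that
\begin{equation}\label{eq:robust}
\text{every $D\in J$ with $\gap(D)<\eps$ has $\reg^\circ(D)\ge\kappa+\eps$.}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{t:low}(c)]
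Let $\mathcal D\subset\cC$ and $v,w>0$, to be chosen below. Let $i$ maximize $e$ on $\mathcal D$, and shift $e$ so that $e_i=0$. Take $f_n=f^{\nu h_i}$ with $\nu=2(v+w)-3\eps$. By Lemma~\ref{l:dip}, \eqref{eq:bern} and Remark~\ref{r:stab}, the limit model on $J=\cW$ has $\mu_D-\nu\one_{D=i}$ in place of $\mu_D$.

Let $j$ minimize $\mu+e+V$ on $\cW\setminus\{i\}$. This index is independent of $W$. Consider the event
\[
V_i\ge v,\qquad\min_{\mathcal D\setminus\{i\}}V\le-v,\qquad W_i\le-w,\qquad W_j\ge w .
\]
On it, $\crit(j)\le-v-w+o(1)$ and $\crit(i)\ge-v-w+3\eps$. So a model $D$ with $\gap(D)<\eps$ differs from $i$. By the definition of $j$, it also satisfies $W_D\ge W_j-\eps$. Hence $\reg^\circ(D)\ge\nu+2w-O(\eps)=2v+4w-O(\eps)$. The two conditions on $W$ have conditional probability $n^{-6w^2+o(1)}$.

For the first term of $\kappa_A$, take $\mathcal D=\cC'$, $v=t$ and $w=2t/3$, where $\frac{14}3t^2=\alpha+\frac14$. By Bonferroni's inequality, the conditions on $V$ have probability at least $n^{1/4-2t^2+o(1)}-n^{1/2-3t^2+o(1)}$. The first term dominates because $t^2>1/4$. The event thus has probability at least $n^{-\alpha+o(1)}$, and $2v+4w=\sqrt{\frac{14}3(\alpha+\frac14)}$.

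For the second term, let $\mathcal D$ be a pair with correlation $-\rho$. Take $v=(1+\rho)t$ and $w=2t/3$, where $2(\frac73+\rho)t^2=\alpha$. The conditions on $V$ have probability $n^{-2v^2/(1+\rho)+o(1)}$. The event has probability $n^{-\alpha+o(1)}$, and $2v+4w=\sqrt{2(\frac73+\rho)\alpha}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:low}(d)]
Put $x_D=(D-d)/\sqrt{du}$ and $J=\{D:|x_D|\le K\}$, where $K=K(\eps)$ is large. The constants in $O(\eps)$ below do not depend on $K$. The derivative of $\tau\mapsto\mathcal I(f_0+\tau(f_0-1))$ at $0$ is $\int f_0'^2f_0^{-1}(1+f_0^{-1})>0$. So, for bounded $\theta$, some $\tau=O(\sqrt{u/d})$ gives a density $f_n$ with $d(f_n)=d+\theta\sqrt{du}$. By \eqref{eq:parab} and Remark~\ref{r:stab}, the limit loss and criterion on $J$ under $f_n$ are
\[
\tfrac34(x_D-\theta)^2+W_D\qquad\text{and}\qquad\tfrac34(x_D-\theta)^2+e_D+V_D-W_D .
\]
We choose $\theta$ according to the penalty.

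\emph{Choice of $\theta$.} Let $j$ minimize $e_D+V_D-W_D+\eps x_D^2$ on $J$. With probability tending to one, $3W^2+V^2\le\frac14+\eps$ on all of $J$. So there is a point $(x,w,v)$, with $|x|\le K$ and $g=3w^2+v^2\le\frac14+\eps$, such that the event
\[
\cE=\big\{3W^2+V^2\le\tfrac14+\eps\text{ on }J,\quad|x_j-x|\vee|W_j-w|\vee|V_j-v|\le\eps\big\}
\]
has probability bounded below by a positive constant. Define $a$ and $b,t>0$ by
\[
3b^2=\tfrac18(\alpha+\tfrac12),\qquad a+\tfrac14=\tfrac78(\alpha+\tfrac12),\qquad\tfrac73t^2=g+a .
\]
Put $w_1=2t/3-w$, $v_1=t+v$ and $y=w_1+v_1$. Since $t>0.9$, both $w_1$ and $v_1$ exceed $1/4$. Define $\delta>0$ by $\frac34\delta^2=y-C\eps$, with $C$ a large constant. Set
\[
\theta=(1-4\eps/3)x-\delta\operatorname{sign}(x),\qquad\text{with }\operatorname{sign}(0)=1 .
\]
For large $K$ we have $K-|\theta|\ge4\eps K/3$. Hence the models outside $J$ have a large regret, as required before \eqref{eq:robust}.

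Write $\theta_j=(1-4\eps/3)x_j$ and $z=x_D-x_j$. On $\cE$ we have $|\theta-\theta_j|\le\delta+\eps$, and the definition of $j$ gives
\begin{equation}\label{eq:quad}
\crit(D)-\crit(j)\ge(\tfrac34-\eps)z^2-\tfrac32(\theta-\theta_j)z\ge-\tfrac34\delta^2-O(\eps).
\end{equation}

\emph{Shifting the noise.} There are at least $n^{1/4}$ indices $i$ with $|x_i-\theta|\le\eps$. On $\cE$ they all differ from $j$, because $|x_j-\theta|\ge\delta-\eps$. For each such $i$ and each value $j_0$ of $j$, translate the event $\cE\cap\{j=j_0,\ |W_i|\le\eps\}$ by
\[
W_{j_0}\mapsto W_{j_0}+w_1,\qquad W_i\mapsto W_i-b,\qquad V_D\mapsto V_D-v_1r_{D-j_0}\quad(D\in J).
\]
The translated events are disjoint. Indeed $j_0$ is still the minimizer that defines $j$, and $i$ now minimizes $W$, since $3b^2>1/4$. The translation multiplies the Gaussian density by $n^{-(7t^2/3-g)-3b^2+O(\eps)}$. So the union of the translated events has probability at least $n^{1/4-a-3b^2-O(\eps)}=n^{-\alpha-O(\eps)}$.

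For $D\ne j$, the translation increases $\crit(D)-\crit(j)$ by at least $y-v_1r_{D-j}$. If $|D-j|\le\ln n$, this is at least $w_1$, and $z=o(1)$ in \eqref{eq:quad}. Otherwise it is $y-o(1)$. In both cases \eqref{eq:quad} gives $\gap(D)\ge\eps$ after translation, for $C$ large enough. Comparing $j$ with $i$,
\[
\reg^\circ(j)\ge y+\tfrac23t+b-O(\eps)=\tfrac73t+v-w+b-O(\eps)\ge\sqrt{\tfrac73(g+a)}-\sqrt{\tfrac43g}+b-O(\eps).
\]
The last expression decreases in $g$ on $[0,4a/3]$, and at $g=1/4$ it equals $\kappa_S-O(\eps)$. This proves \eqref{eq:robust}.

For a penalty of Akaike type we can take $e\equiv0$. By stationarity of $(W,V)$, the limit model with parameter $\theta$ is then the limit model of $f_0$ on a translate of $J$, up to $o(1)$. So we can take $f_n=f_0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:single}]
In the limit model, the regret of $\lfloor d\rfloor$ is at most $\max_{D\in\cS}(W_{\lfloor d\rfloor}-W_D)+o(1)$. A union bound with proxy $1/3$ gives the upper bound.

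Conversely, let $j$ minimize $\mu+e+V$ on $\cW$, and let $6w^2=\alpha+\frac14$. With probability $n^{-\alpha+o(1)}$, we have $W_j\ge w$ and $\min_{\cC\setminus\{j\}}W\le-w$. As in the proof of Theorem~\ref{t:low}(c), every $D$ with $\gap(D)<\eps$ then has $W_D\ge w-\eps$. So \eqref{eq:robust} holds with $\kappa=2w-O(\eps)$.
\end{proof}

\end{document}
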